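# Blind Network Revenue Management: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Besbes and Zeevi proposed a pricing policy for a network with unknown demand and finitely many prices: test each price, solve an empirical linear program, and follow its solution. Their main theorem bounds the relative revenue loss in a market of size $n$ by $O(n^{-1/3}(\log n)^{1/2})$. We give a short proof that replaces all tail estimates with the variance of a Poisson random variable, and yields the sharper bound $O(n^{-1/3})$. The statement needs one correction. If each price is used in one uninterrupted block and all sales end at the first stock-out, the loss need not vanish. The bound holds if only the affected products are withdrawn. It also holds when all sales end, provided the same time allocation is carried out in $O(\log n)$ passes. One argument covers both cases.

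**Keywords:** Revenue management, network, pricing, learning, linear programming, asymptotic optimality.

## 1 Introduction

### 1.1 Background and overview of the main contributions

**Background and motivation.** A firm sells products made from shared resources that cannot be replenished, and does not know how demand responds to price. Theorem 1 of Besbes and Zeevi (2012) asserts that, with a finite price menu, a brief test followed by one linear program earns nearly as much as the best fully informed policy.[^1]

Their proof rests on a Chernoff bound for Poisson vectors and a lemma that perturbs solutions in both directions between the true and empirical programs. It then conditions on two high-probability events, splits the event of excess demand into several tail events, and bounds a conditional Poisson overshoot.

**Overview of the main contributions.** None of these ingredients is needed. The empirical program supplies a *sales plan* that respects the inventory constraints exactly, however poor the estimates are. We compare realized demand directly with this plan. On every sample path, the revenue loss is bounded by a linear function of the estimation error and the deviation from the plan. Taking expectations finishes the proof. Since no event has to hold with high probability, the logarithmic factor disappears.

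The argument also shows that the treatment of stock-outs matters. The pseudo-code of Besbes and Zeevi ends all sales when any resource runs out (*total shut-off*). Their text asserts the theorem also for the practical version that withdraws only the affected products (*partial shut-off*).

- Under partial shut-off, we prove their theorem over their entire demand class, without the logarithm.
- Under total shut-off, with prices applied in consecutive blocks as in their proof, the theorem is false in general (Proposition 1). We prove it when every product uses every resource, and when every price consumes every resource at a rate bounded away from zero.
- Under total shut-off, we prove it for every network and the entire demand class once the prices are suitably interleaved. The estimates, the program and the time allotted to each price are unchanged.

[^1]: All statements about that paper, including theorem and lemma numbers, refer to the manuscript dated June 30, 2010 and its online companion.

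### 1.2 Related literature

The only earlier proof for this policy that we know of is that of Besbes and Zeevi (2012). We keep their lower bound on the fluid value and their idea of charging lost sales to excess resource demand. The fluid upper bound, and the use of a variance to control lost sales when demand is known, go back to Gallego and van Ryzin (1994, 1997). We prove what we use from these papers.

Later work reaches relative loss of order $n^{-1/2}$, up to logarithms, with adaptive policies in discrete time. See Badanidiyuru et al. (2013), Agrawal and Devanur (2014) and, for Bayesian regret, Ferreira et al. (2018). These analyses rely on confidence bounds and concern different policies. Scaling down a solution to restore feasibility, as in the first step of our proof, is standard in that literature. Without inventory constraints, a logarithm-free bound for explore-then-commit is a textbook fact (Lattimore and Szepesvári 2020, Chapter 6).

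Simchi-Levi et al. (2019) study a model in which selling ends at the first stock-out. They shorten the schedule so that a stock-out is unlikely, and argue on a high-probability event. We keep the whole schedule and use passes of halving length. Halving schedules are familiar from work on re-solving (Jasin and Kumar 2012), although here nothing is re-solved.

**The remainder of the paper.** Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Complete proofs are in Appendix A.

## 2 Problem Formulation

**The model.** There are $d$ products, $\ell$ resources and a horizon $[0,T]$. One unit of product $j$ consumes $a_{hj}$ units of resource $h$. The matrix $A=[a_{hj}]$ has nonnegative integer entries and no zero column. The firm chooses among positive price vectors $p_1,\dots,p_k$ and a shut-off price $p_\infty$.

In a market of size $n$, the initial inventory is $nx$, where every $x_h>0$. While $p$ is posted, requests for the products arrive as independent Poisson processes with rate vector $n\lambda(p)$. Write $\lambda_i=\lambda(p_i)$. Resource $h$ is *out of stock* once fewer than $\max_j a_{hj}$ units remain, that is, once it cannot supply some product.

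**Information structure.** The firm knows only that $\lambda\in\mathcal L$. For fixed $M,m>0$, this class consists of the demand functions with
$$
\lambda_i\in[0,M)^d\ \text{ for all } i,\qquad \max_i\, p_i\cdot\lambda_i>m,\qquad \lambda(p_\infty)=0 .
$$
A price process is *admissible* if it depends only on past observations and the demand it generates almost surely respects the inventory. The expected revenue of a policy $\pi$ is denoted $J_n^\pi=J_n^\pi(x,T;\lambda)$.

**The full information benchmark.** Let $J_n^*=J_n^*(x,T|\lambda)$ be the supremum of expected revenue over admissible price processes when $\lambda$ is known. Its fluid counterpart is
$$
V=\max\Big\{\sum_{i=1}^k p_i\cdot\lambda_i\,t_i\ :\ \sum_{i=1}^k A\lambda_i\,t_i\le x,\ \ \sum_{i=1}^k t_i\le T,\ \ t\ge0\Big\}. \tag{1}
$$
A sequence of policies is *asymptotically optimal* if $\inf_{\lambda\in\mathcal L}J_n^\pi/J_n^*\to1$.

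## 3 Main Results

### 3.1 The pricing policy

We state the policy of Besbes and Zeevi with the order of prices made explicit. The schedule is carried out in $r\ge1$ passes, with weights
$$
w_q=2^{-q}\quad(1\le q<r),\qquad w_r=2^{1-r},
$$
which sum to one. The case $r=1$ is the consecutive order that they analyze.

**Algorithm 1: $\pi(\tau,r)$**

**Step 1. Initialization:** Given $\tau\in(0,T]$, let $\Delta=\tau/k$.

**Step 2. Learning:** Post $p_1,\dots,p_k$ for $\Delta$ time units each. Let $\hat\lambda_i$ be the vector of requests received at $p_i$, divided by $n\Delta$. If a stock-out occurs in this step, post $p_\infty$ until time $T$.

**Step 3. Optimization and selling:** Let $\hat t$ be any solution of
$$
\hat V=\max\Big\{\sum_{i=1}^k p_i\cdot\hat\lambda_i\,t_i\ :\ \sum_{i=1}^k A\hat\lambda_i\,t_i\le x,\ \ \sum_{i=1}^k t_i\le T-\tau,\ \ t\ge0\Big\}. \tag{2}
$$
In pass $q=1,\dots,r$, post $p_1,\dots,p_k$ in turn, holding $p_i$ for $w_q\hat t_i$ time units. Afterwards post $p_\infty$. Stock-outs in this step are handled by one of two rules.

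- *Partial shut-off:* keep to the schedule, and refuse a request only if its product uses a resource that is out of stock. Refused requests are lost, and other demand is unaffected.
- *Total shut-off:* post $p_\infty$ from the first stock-out onward.

**Intuition.** At the end of pass $q<r$, the plan leaves at least a fraction $2^{-q}$ of every resource unused. A stock-out in that pass therefore requires a deviation from the plan of order $2^{-q}$. The planned revenue it forfeits is of the same order.

### 3.2 Theoretical analysis

**Theorem 1.** *Put $\rho=0$ under partial shut-off and $\rho=2^{1-r}$ under total shut-off. There is a constant $C$, depending only on $A,x,T,M,m$ and $p_1,\dots,p_k$, such that for all $n\ge1$, $r\ge1$, $\tau\in(0,T]$ and $\lambda\in\mathcal L$, the policy $\pi(\tau,r)$ satisfies*
$$
J_n^\pi\ \ge\ \Big(1-\rho-C\big(\tau+(n\tau)^{-1/2}\big)\Big)J_n^* . \tag{3}
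$$
*In particular, for $\tau_n\asymp n^{-1/3}$ the policies are asymptotically optimal, with*
$$
\sup_{\lambda\in\mathcal L}\Big(1-\frac{J_n^\pi(x,T;\lambda)}{J_n^*(x,T|\lambda)}\Big)=O(n^{-1/3}), \tag{4}
$$
*in each of the following cases:*

*(a) partial shut-off and $r=1$;*

*(b) total shut-off and $r=1$, if every product uses every resource;*

*(c) total shut-off and $r=1+\lceil\frac13\log_2n\rceil$.*

**Proof sketch.** A scaled-down solution of (1) is feasible for (2), so the plan is worth almost $V$. Realized revenue falls short of the plan by at most a multiple of the deviation of demand from the plan, together with the last pass under total shut-off. The mean deviation is of order $\tau$ during learning and $(n\tau)^{-1/2}$ afterwards. Appendix A carries out these three steps.

### 3.3 Limits on performance under total shut-off

The hypothesis in case (b) cannot simply be dropped.

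**Proposition 1.** *Let $d=\ell=k=2$, $A=I$, $x=(1,1)$ and $T=3$. Let $p_1=(1,2)$, $p_2=(2,1)$, $p_\infty=(2,2)$ and $\lambda(p)=(2,2)-p$, so that $\lambda\in\mathcal L$ with $M=2$ and $m=1/2$. If $\tau_n\to0$ and $n\tau_n\to\infty$, then $\pi(\tau_n,1)$ with total shut-off satisfies*
$$
\limsup_{n\to\infty}J_n^\pi/J_n^*\le 7/8 .
$$

**Discussion.** The plan in this example exhausts resource 1 before it starts selling product 2. A small excess of demand for product 1 can therefore cancel half of the revenue.

The step that fails in the original proof is Comment 1 of the online companion. It bounds the revenue lost through total shut-off by a constant times the excess demand for resources. In the example, the expected excess is $o(n)$ and the expected loss is of order $n$. Such a bound does hold under partial shut-off, up to rounding, because every refused request then uses an exhausted resource.

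**Remark.** The example relies on a price that does not consume some resource. For fixed $c>0$, consider the subclass of $\mathcal L$ on which $(A\lambda_i)_h\ge c$ for all $i$ and $h$. There, (4) holds for a single pass with total shut-off as well; see Comment 2 in Appendix A.

## 4 Concluding Remarks

Comparing demand with the empirical sales plan reduces the analysis to one deterministic inequality and the variance of the Poisson distribution. It also isolates the cost of ending all sales at the first stock-out, which is the term $\rho$ in (3). We have considered only finite price menus. The lower bounds and continuous-price results of Besbes and Zeevi are separate theorems and are not addressed here.

## A Preliminaries and Proofs for Section 3

**Notation.** Let $|z|=\sum_j|z_j|$ and $\underline x=\min_hx_h$. Let $\bar a\ge1$ be the largest entry of $A$, and $\bar p$ the largest coordinate of $p_1,\dots,p_k$. Thus $|(Az)_h|\le\bar a|z|$ and $|p_i\cdot z|\le\bar p|z|$.

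**The fluid value.** For every $\lambda\in\mathcal L$,
$$
J_n^*\le nV\qquad\text{and}\qquad V\ge v:=m\min\{T,\ \underline x/(\bar adM)\}. \tag{A-1}
$$
For the first bound, let $t_i$ be the expected time an admissible policy spends at $p_i$. Demand minus its integrated rate is a martingale, and prices depend only on the past, so expected sales at $p_i$ equal $n\lambda_it_i$. Hence $t$ is feasible for (1), and expected revenue is $n$ times its objective value. For the second bound, use a price with $p_i\cdot\lambda_i>m$ for $v/m$ time units, which is feasible for (1).

**Proof of Theorem 1.** Run the algorithm on the same Poisson processes while ignoring stock-outs. The quantities $\hat\lambda_i$, $\hat t$ and $\hat V$ refer to this run, so they are defined on every path. The actual system serves all requests of this run up to the first stock-out. Under partial shut-off, if it completes the learning phase, it receives the same requests throughout. Let $nR$ be its realized revenue.

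Call the learning phase pass $0$, and put $w_0=0$. Let $nD_{qi}$ be the vector of requests at price $p_i$ in pass $q$ of the unrestricted run. Define the estimation error and the deviation from the plan by
$$
\epsilon=T\sum_{i=1}^k|\hat\lambda_i-\lambda_i|,\qquad
W=\frac1n+\sum_{q=0}^r\sum_{i=1}^k\big|D_{qi}-w_q\hat t_i\hat\lambda_i\big| .
$$
The term $1/n$ absorbs rounding of inventory. Steps 1 and 2 hold on every sample path.

**Step 1. The plan is nearly optimal.** Let $t^*$ solve (1). Since $\sum_i|\hat\lambda_i-\lambda_i|t_i^*\le\epsilon$,
$$
\sum_iA\hat\lambda_it_i^*\le(1+\bar a\epsilon/\underline x)\,x,\qquad \sum_ip_i\cdot\hat\lambda_it_i^*\ge V-\bar p\epsilon .
$$
So $\theta t^*$ is feasible for (2), where $\theta=(1-\tau/T)/(1+\bar a\epsilon/\underline x)$. As $1-\tau/T-\bar a\epsilon/\underline x\le\theta\le1$, this gives
$$
\hat V\ge(1-\tau/T-\bar a\epsilon/\underline x)V-\bar p\epsilon . \tag{A-2}
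$$

**Step 2. Revenue is close to the plan.** We claim that
$$
R\ge(1-\gamma)\hat V-2\bar p\bar a\ell W,\qquad\text{where }\gamma=\min\{1,\ \rho+2\bar aW/\underline x\}. \tag{A-3}
$$
Put $s_q=w_0+\dots+w_q$, so that $s_q=1-2^{-q}$ for $q<r$ and $s_r=1$. By the definition of $W$, and because $\hat t$ solves (2), the requests of passes $0,\dots,q$

(i) are worth at least $n(s_q\hat V-\bar pW)$ in revenue;

(ii) call for at most $n(s_qx_h+\bar aW)-\bar a$ units of each resource $h$.

If no stock-out occurs, (i) with $q=r$ gives the claim. Otherwise, let $q$ be the pass of the first stock-out. A resource $h$ that is out of stock has supplied more than $nx_h-\bar a$ units.

*Case 1: $q<r$.* Applying (ii) to the exhausted resource gives $2^{-q}<\bar aW/\underline x$. If $q=0$, then $\gamma=1$ and the claim is trivial. If $q\ge1$, then $2^{1-q}\le\gamma$. All earlier passes were served in full, so (i) gives $R\ge(1-2^{1-q})\hat V-\bar pW$.

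*Case 2: $q=r$, total shut-off.* All earlier passes were served in full, so (i) gives $R\ge(1-\rho)\hat V-\bar pW$, and $\rho\le\gamma$.

*Case 3: $q=r$, partial shut-off.* Charge each refused request to an out-of-stock resource that it uses. For such a resource $h$, subtract the units it supplied from (ii). This shows that refused requests call for at most $n\bar aW$ units of $h$. Each request charged to $h$ calls for at least one unit, so at most $\ell n\bar aW$ requests are refused in all. By (i), $R\ge\hat V-\bar pW-\bar p\bar a\ell W$.

This proves (A-3). Substitute (A-2), and use $0\le\gamma\le1$ and $V\ge v$, to obtain
$$
\frac RV\ \ge\ 1-\rho-\frac\tau T-K(\epsilon+2W),\qquad K:=\bar a\Big(\frac1{\underline x}+\frac{\bar p\ell}{v}\Big). \tag{A-4}
$$

**Step 3. Expectations.** A Poisson variable $Z$ with mean $\mu$ satisfies $\mathbb E|Z-\mu|\le(\operatorname{Var}Z)^{1/2}=\sqrt\mu$. The vector $n\Delta\hat\lambda_i$ has Poisson coordinates and mean $n\Delta\lambda_i$. Therefore
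$$
\mathbb E\epsilon\le Tkd\sqrt{kM/(n\tau)} . \tag{A-5}
$$
Pass $0$ contributes at most $dM\tau$ to $\mathbb EW$. For $q\ge1$, given the learning data, $nD_{qi}$ has Poisson coordinates and mean $nw_q\hat t_i\lambda_i$. The triangle inequality and $\hat t_i\le T$ give
$$
\mathbb E\big|D_{qi}-w_q\hat t_i\hat\lambda_i\big|\le d\sqrt{w_qMT/n}+w_qT\,\mathbb E|\hat\lambda_i-\lambda_i| .
$$
Since $\sum_qw_q=1$ and $\sum_q\sqrt{w_q}\le\sum_{j\ge0}2^{-j/2}<4$,
$$
\mathbb EW\le 1/n+dM\tau+4kd\sqrt{MT/n}+\mathbb E\epsilon . \tag{A-6}
$$
Take expectations in (A-4), and note that $1/n\le n^{-1/2}\le\sqrt T(n\tau)^{-1/2}$. With $C$ as in the statement,
$$
J_n^\pi\ge nV\Big(1-\rho-C\big(\tau+(n\tau)^{-1/2}\big)\Big). \tag{A-7}
$$
Now (3) follows from (A-1) and $J_n^\pi\ge0$. In case (a), $\rho=0$. In case (b), total shut-off is an instance of partial shut-off. In case (c), $\rho\le n^{-1/3}$. Each case therefore has relative loss at most $O(n^{-1/3})$, uniformly over $\mathcal L$. ∎

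**Comment 1 (the ratio from above).** Under total shut-off the policy is admissible, so $J_n^\pi\le J_n^*$. Partial shut-off allows refusals that the benchmark does not, but the ratio still tends to one. As in Step 1, $\hat t/(1+\bar a\epsilon/\underline x)$ is feasible for (1). Hence
$$
J_n^\pi/n\le\bar pdM\tau_n+(1+\bar a\,\mathbb E\epsilon/\underline x)V=V\big(1+O(n^{-1/3})\big).
$$
On the other hand, (A-7) in case (c) gives $J_n^*/n\ge V(1-O(n^{-1/3}))$.

**Comment 2 (the remark in Section 3.3).** Take $r=1$ and total shut-off, and suppose $(A\lambda_i)_h\ge c$ for all $i,h$. If the first stock-out occurs in pass $1$, let $S$ be the scheduled selling time then remaining. Let $nL$ be the value of the later requests in the unrestricted run. Otherwise put $S=L=0$. By (i) and Case 1, (A-3) holds with $\rho=0$ and $R+L$ in place of $R$. It remains to bound $\mathbb EL$.

By (ii), the later requests call for at most $n\bar aW$ units of the exhausted resource. Given the history up to the stock-out, they call on average for at least $ncS$ such units, and are worth on average at most $n\bar pdMS$. Thus
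$$
\mathbb EL\le\bar pdM\,\mathbb ES\le(\bar pdM\bar a/c)\,\mathbb EW=O(n^{-1/3}).
$$

**Proof of Proposition 1.** In the unrestricted run, $\hat\lambda_1=(u_1,0)$ and $\hat\lambda_2=(0,u_2)$. Each $u_i$ is a Poisson variable with mean $n\tau_n/2$, divided by that mean. By the central limit theorem, the event
$$
G=\{3/4\le u_1\le1,\ \ u_2\ge3/4\}
$$
has probability tending to $1/2$. On $G$ we have $1/u_1+1/u_2\le8/3\le T-\tau_n$ for large $n$, so the unique solution of (2) is $\hat t=(1/u_1,1/u_2)$.

Given learning data in $G$, demand for product 1 in the first selling block is Poisson with mean $n/u_1\ge n$. It reaches $n$ with probability at least $\mathbb P(\mathrm{Poisson}(n)\ge n)$, which tends to $1/2$. So with probability at least $1/4-o(1)$, all sales end before $p_2$ is posted in Step 3.

Every sale brings revenue $1$. Product 1 earns at most $n$. Product 2 earns on average at most $n\tau_n/2$ during learning, and at most $(3/4+o(1))n$ afterwards. Hence $J_n^\pi\le(7/4+o(1))n$.

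Finally, $V=2$. Applying (A-7) to the admissible policy of Theorem 1(c) gives $J_n^*\ge(2-o(1))n$, and the result follows. ∎
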